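# A Power–Regret Law for Learning to Communicate over Time-Correlated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned communication systems are attractive when a channel is hard to model. However, known guarantees for learning a codebook with $M$ codewords require a number of rounds polynomial in $M$, and thus exponential in the message length. In this paper, we determine how this cost depends on the transmit power when the additive noise is arbitrarily correlated in time. The learner competes with every unit-power codebook and every decoder with convex decision regions, including receivers that predict the noise from its past. We show that with $K$ times the power, and at the same rate, the learner's error probability approaches the outage rate of the best such scheme on every window of $\tilde{\mathcal O}(DM^{\mathcal O(1/K)})$ rounds. Here $D$ is the dimension of the receiver's observation, including its memory. Conversely, $\Omega(dM^{\Omega(1/K)})$ rounds are necessary in blocklength $d\ge\log M$. The optimal exponent is therefore $\Theta(1/K)$, with constants independent of the blocklength, the memory and the correlation. We also give guarantees relative to the best symbol error rate, and show that the exponent is exactly $1/K$ for orthogonal codebooks. For fading channels with constant-modulus inputs, no amount of power drives the exponent to zero.

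**Index Terms.** Time-correlated channels, codebook learning, decoder learning, online mirror descent, regret lower bounds, error probability analysis.

## I. Introduction

Encoders and decoders can be learned from data instead of being derived from a channel model [1]. Most theoretical guarantees for such systems assume independent and identically distributed (I.I.D.) channels [2]–[5]. This excludes mobility, colored noise and persistent interference.

Wu, Li, Xu, Sun and Liu [6] removed this assumption by treating the task as online optimization. For additive noise, their algorithm competes with the best codebook in a fixed finite list, under memoryless nearest neighbor decoding. For fading, it competes with the best linear decoder under a hinge loss. They left lower bounds to future work.

The question behind this line of work is how long a channel must remain favorable to some scheme before a learner can do as well as that scheme. A satisfactory answer should allow all codebooks, as well as receivers that exploit the correlation. The obstacle is the size of this class. Even for I.I.D. noise, the bound in [2] requires about $M^2d$ samples, where $M$ is the number of codewords and $d$ is the blocklength.

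In this paper, we show that a polynomial dependence on $M$ is unavoidable, and that its degree is inversely proportional to the power margin of the learner. Our main contributions are as follows.

- We give an online algorithm for arbitrary noise sequences. With $K$ times the power, it matches the rate and the outage rate of every scheme with convex decision regions after $\tilde{\mathcal O}(DM^{C/K})$ rounds (Theorem 1). The observation dimension $D$ includes the receiver's memory and does not enter the exponent.
- We compete with the best symbol error rate up to a constant factor. This holds for all convex decoders at any fixed fraction of the rate (Theorem 2), and at the full rate for well-separated codebooks under the loss of [6] (Corollary 1).
- We prove that $\Omega(dM^{c/K})$ rounds are necessary (Theorem 3), and that power does not remove the polynomial cost under constant-modulus fading (Theorem 4). For orthogonal codebooks we obtain the exact exponent $1/K$ (Theorem 5).

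These results concern information-theoretic limits. The algorithm is not computationally efficient, and outside Theorem 5 the universal constants are far from practical.

Section II reviews earlier work, and Section III formulates the problem. Section IV presents the algorithm and its guarantees. Section V gives the lower bounds and a case study, and Section VI concludes. All proofs are in the appendix.

## II. Related Works

We first discuss guarantees for learned communication systems, and then the origins of our tools.

Weinberger [2] proved a generalization bound of $\tilde{\mathcal O}(M\sqrt{d/n})$ for learning a codebook and a Mahalanobis decoder from $n$ I.I.D. noise samples. He suggested that structured codebooks would be needed to improve the dependence on $M$. Margin bounds for decoders appear in [3], and discrete memoryless channels are treated in [4], [5]. For individual noise sequences on finite modulo-additive channels, feedback achieves the empirical capacity [7]. Lomnitz and Feder [8] showed that competing with all block codes on such channels takes time exponential in the blocklength. As in their converse, our lower bounds design the reference code after the noise is drawn. None of these works quantifies what additional power buys.

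The closest geometric result is due to Barvinok [9]. A symmetric convex body in $\mathbb R^D$ can be approximated within a factor $\sqrt K$ by a polytope with $\exp(\mathcal O(D\log K/K))$ facets. This is exponential in $D$, and hence in the memory of a predictive receiver. We preserve only the number of messages that can be sent, which allows us to replace $D$ by $\log M$ and to remove the factor $\log K$. The greedy triangular systems in Lemma 6 are a standard device in this area; see [10].

Orthogonal mixing across channel uses was used by Shomorony and Avestimehr [11] to show that Gaussian noise is the worst noise in networks. We combine such mixing with the subspaces of Kashin [12] and Garnaev and Gluskin [13], which tolerate sparse errors as in [14]. We also use the one-shot coding bound of [15], a saddle-point argument in the style of [16], and the fixed-share update of [17]. The case study uses sparse superposition codes [18]. The lower bounds use Gaussian correlation [19] to find vectors in many slabs, following Gluskin [20].

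## III. Problem Formulation

### A. Notation Conventions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $[n]$ for $\{1,\dots,n\}$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants, which may change between statements. The notation $\tilde{\mathcal O}$ hides logarithmic factors. A *window* is a set $I\subseteq[T]$ of consecutive rounds, where $T\ge2$. A set is *$a$-separated* if distinct points are at distance at least $a$.

### B. Time-correlated Channel Models

#### 1) Additive noise channels

In round $t$, the channel is
$$Y_t=X_t+Z_t\in\mathbb R^d .$$
We make no assumption on the noise sequence. The receiver may also use a vector $\Phi_t\in\mathbb R^{D-d}$ that it knows before the round. The main example is $\Phi_t=(Z_{t-1},\dots,Z_{t-q})$, for which $D=(q+1)d$. Nonlinear features of the past are also allowed.

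We call $S_t=(Z_t,\Phi_t)$ the *state*, and identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^D$. The receiver then observes $X_t+S_t$.

A *reference scheme* consists of $M\ge2$ codewords $x_j\in\mathbb R^d$ with $\|x_j\|\le1$, and pairwise disjoint convex decision regions $R_j\subseteq\mathbb R^D$. This includes nearest neighbor decoding after any linear filtering of $(Y_t,\Phi_t)$.

Fix a margin $\delta\in(0,1]$ and a radius $B\ge1$. Both will enter our bounds only logarithmically. Codeword $j$ is *safe* at state $s$ if $\|s\|\le B$ and the closed ball of radius $\delta$ around $x_j+s$ lies in $R_j$. The *symbol error rate* and the *outage* of the reference scheme are
$$\ell_t=\frac1M\big|\{j: j\text{ is not safe at }S_t\}\big|,\qquad o_t=\mathbf 1\{\ell_t>0\}.$$
Thus $o_t$ records whether a training sequence containing all $M$ codewords has an error. The two losses coincide when the sets $R_j-x_j$ are all equal, as in lattice decoding.

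#### 2) Fading channels

In Section V-B we consider $Y_t=\mathbf H_tX_t$, where $\mathbf H_t\in\mathbb R^{d\times d}$ is arbitrary. As in the fading model of [6], the codewords of a codebook have a common norm.

### C. Online Optimization Procedure

A learner with $M'$ messages and power $K\ge1$ acts as follows in each round.

1. The receiver chooses, possibly at random, an arbitrary decoder and $M'$ codewords of squared norm at most $K$. As in [6], it sends the codebook over a reliable feedback link.
2. The transmitter sends a uniformly chosen codeword, and the receiver decodes it.
3. The receiver then obtains $Z_t$, or $\mathbf H_t$, from a training sequence.

Let $\mathbb P_t$ be the probability of a decoding error in round $t$, over the message and the learner's randomization. Our upper bounds hold for every state sequence. They remain valid when the state depends on earlier rounds, provided it is conditionally independent of the current message and the current random choice.

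## IV. Learning Codebook and Decoder via Online Mirror Descent

### A. Preliminaries

The algorithm learns a description of the states on which it may fail. It then uses a code that works on the other states.

We first discretize the channel. Put $\gamma=\delta/(8\sqrt D)$, and let $\lfloor s\rfloor$ round each coordinate of $s$ down to $\gamma\mathbb Z$. Define the finite sets
$$\mathcal S=\{\lfloor s\rfloor:\|s\|\le B\},\qquad \mathcal U=\{u\in\gamma\mathbb Z^d:\|u\|^2\le K\}.$$
Since $\lfloor u+s\rfloor=u+\lfloor s\rfloor$ for $u\in\mathcal U$, rounding the observation gives an additive channel with inputs in $\mathcal U$ and noise in $\mathcal S$. A *grid scheme* $\theta$ is an encoder and decoder for $M'$ messages on this channel. Let $\mathrm{err}(\theta,z)$ be the fraction of messages that it decodes incorrectly under noise $z$.

Fix a symmetric $\delta/(24B)$-net $\mathcal W$ of the unit sphere of $\mathbb R^D$, of size at most $2(1+48B/\delta)^D$. A *test* is a set
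$$\{z\in\mathcal S:\langle w,z\rangle>b\},\qquad w\in\mathcal W,\quad b\in(\delta/4)\mathbb Z .$$
Both $\emptyset$ and $\mathcal S$ are tests. Let $\mathcal A$ be the family of unions of at most $N$ tests. Then
$$\log|\mathcal A|\le CND\log(2B/\delta).\tag{1}$$

For a distribution $\pi$ on $\mathcal A$, put $g_\pi(z)=\Pr_{A\sim\pi}\{z\in A\}$. Fix $\alpha\ge1$ and $\varepsilon\in(0,1]$. Let $\Pi$ be the set of $\pi$ for which some random grid scheme $\Theta$ satisfies
$$\mathbb E\,\mathrm{err}(\Theta,z)\le\alpha g_\pi(z)+\varepsilon\qquad\text{for all }z\in\mathcal S.\tag{2}$$
The set $\Pi$ is a polytope. It is nonempty because it contains the point mass at $\mathcal S$.

### B. Mirror Descent with Entropic Regularizer

**Algorithm 1.** Let $\tilde\pi_1$ be uniform on $\mathcal A$. For $t=1,\dots,T$:

1. Compute $\pi_t=\arg\min_{\pi\in\Pi}\mathrm{KL}(\pi\|\tilde\pi_t)$.
2. Communicate with a random grid scheme that satisfies (2) for $\pi_t$.
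3. Set $L_t(A)=\mathbf 1\{\lfloor S_t\rfloor\in A\}$ if $\|S_t\|\le B$, and $L_t=0$ otherwise.
4. Set $\hat\pi_{t+1}(A)\propto\pi_t(A)e^{-\varepsilon L_t(A)}$ and $\tilde\pi_{t+1}=(1-1/T)\hat\pi_{t+1}+\tilde\pi_1/T$.

**Theorem 1.** *Let $M\ge2$, $K\ge1$ and $\varepsilon\in(0,1]$. Run Algorithm 1 with $M'=M$, $\alpha=1$ and $N=\lceil CK^4M^{C/K}/\varepsilon\rceil$. For every state sequence, every window $I$ and every reference scheme,*
$$\sum_{t\in I}\mathbb P_t\le(1+\varepsilon)\sum_{t\in I}o_t+\varepsilon|I|+\mathcal O\Big(\frac{K^4}{\varepsilon^2}\,D\,M^{C/K}\log\frac{2BT}{\delta}\Big).$$

**Remark 1.** The learner need not use all its power, so we may assume $K\le\max\{1,\log M\}$. The factor $K^4$ is then polylogarithmic in $M$. On every window of length $\tilde{\mathcal O}(DM^{C/K}/\varepsilon^3)$, the average error probability is at most the best outage rate on that window plus $3\varepsilon$. Tuning $\varepsilon$ gives regret $\tilde{\mathcal O}((DM^{C/K})^{1/3}T^{2/3})$. For $K=\log M$, the regret is polynomial in $D$ and in the message length.

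**Remark 2.** The benchmark exploits correlation. Consider the Markov noise $Z_t=\sqrt{1-\mu}\,Z_{t-1}+\sqrt\mu\,\epsilon_t$ of [6], and take $\Phi_t=Z_{t-1}$. A scheme for the innovation $\sqrt\mu\,\epsilon_t$, with regions $R_j$, gives the convex regions $\{(y,\phi):y-\sqrt{1-\mu}\,\phi\in R_j\}$. The margin shrinks by at most $\sqrt2$. Hence the learner competes with the best scheme for the innovation alone, without knowing $\mu$ or the law of $\epsilon_t$.

**Remark 3.** The proof rests on the following idea. A reference decoder applies up to $M^2$ tests to the noise. For a given noise law, one can remove $N$ tests so that each remaining test is violated with probability at most $1/N$.

Suppose that the remaining noise still prevents communication at power $K$. Spread about $K$ users, each with the reference codebook, over about $K$ independent channel uses. A counting argument yields two message tuples with the same output. A test separating them must then be violated in a constant fraction of the uses. This has probability $N^{-\Omega(K)}$, which is too small once $N=M^{C/K}$. The spreading is only a proof device, and each message of the learner occupies a single round.

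We next compete with the symbol error rate.

**Theorem 2.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For all $M\ge2$, $K\ge1$ and $\varepsilon\in(0,1]$, Algorithm 1 with $M'=\lceil M^{1-\eta}\rceil$ and suitable $\alpha,N$ satisfies*
$$\sum_{t\in I}\mathbb P_t\le C_\eta\sum_{t\in I}\ell_t+\varepsilon|I|+(2/\varepsilon)^{C_\eta}D\,M^{C_\eta/K}\log\frac{2BT}{\delta}$$
*for every state sequence, window and reference scheme.*

For well-separated codebooks, both the margin and the rate loss can be removed. Let $\ell^{\rm NN}_t$ be the fraction of $j$ for which $x_j$ is not a nearest codeword to $x_j+Z_t$. This is the symbol error rate used in [6].

**Corollary 1.** *Let $D=d$, $\|Z_t\|\le B$, $\Delta\in(0,2]$ and $K\ge144/\Delta^2$. For each $\varepsilon\in(0,1]$, some learner with $M$ messages and power $K$ satisfies*
$$\sum_{t\in I}\mathbb P_t\le C\sum_{t\in I}\ell^{\rm NN}_t+\varepsilon|I|+(2/\varepsilon)^C\,d\,M^{C/(\Delta^2K)}\log\frac{4BT}{\Delta}$$
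*for every window and every $\Delta$-separated codebook of $M$ words in the unit ball.*

## V. Lower Bounds via Gaussian Correlation

### A. Additive Noise Channels

**Theorem 3.** *Let $M\le e^d$, $1\le K\le c\log M$ and $T_0=\lfloor dM^{c/K}/2\rfloor$. There is a random noise sequence $Z_1,\dots,Z_{T_0}$ with the following properties.*

1. *Almost surely, some unit-norm codebook with at least $e^d$ words and nearest neighbor decoding has $o_t=0$ for all $t\le T_0$, with $\delta=c$ and $B=\sqrt d$.*
2. *Every learner with $M$ messages and power $K$ has $\mathbb E\,\mathbb P_t\ge7/16$ for all $t\le T_0$.*

**Remark 4.** Theorems 1 and 3 show that the optimal exponent is $\Theta(1/K)$. Equivalently, and up to logarithmic factors in the window length, learning within $dL$ rounds takes a power margin
$$K=\Theta(\log M/\log L),\qquad \log M\le L\le M^c .$$
The reference codebook in Theorem 3 may be much larger than the learner's, so the result also matches Theorem 2. Concatenating independent copies of the sequence keeps the learner's error above $7/16$ forever, although every block has an error-free codebook.

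### B. Fading Channels

**Theorem 4.** *Let $C\le M\le e^d$ and $T_0=\lfloor dM^c\rfloor$. There is a random sequence $\mathbf H_1,\dots,\mathbf H_{T_0}$ with the following properties.*

1. *Almost surely, some unit-norm codebook with $M$ words and nearest neighbor decoding makes no errors in these rounds.*
2. *Every learner with $M$ codewords of a common norm has $\mathbb E\,\mathbb P_t\ge7/16$ for all $t\le T_0$, however large that norm is.*

### C. Case Study: Orthogonal Codebooks

When the reference codewords are orthonormal, the exponent can be determined exactly.

**Theorem 5.** *Fix an integer $K\ge1$ and let $D=d$. Consider reference schemes with orthonormal codewords and nearest neighbor decoding.*

*(a) If $K\lceil M^{1/K}\rceil\le M$ and $\varepsilon\in(0,1]$, some learner with $M$ messages and power $K$ satisfies, for every window and every such scheme,*
$$\sum_{t\in I}\mathbb P_t\le(1+\varepsilon)K\sum_{t\in I}\ell_t+\frac{CK}{\varepsilon}\,d\,M^{1/K}\log\frac{2BT}{\delta}.$$

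*(b) Fix $\eta\in(0,1)$, and let $M\to\infty$ with $d\ge M^2$. Put $T_0=\lfloor dM^{(1-\eta)/K}\rfloor$. There is a random noise sequence on which every learner with $M$ messages and power $K$ has $\mathbb E\,\mathbb P_t\ge\eta/3$ for all $t\le T_0$. With probability $1-o(1)$, some reference scheme has $\sum_{t\le T_0}\ell_t=o(T_0)$, with $\delta=\eta/64$ and $B=\sqrt d$.*

**Remark 5.** At equal power, the learning time for orthogonal codebooks is $dM^{1-o(1)}$ up to logarithmic factors. Each additional 3 dB halves the exponent.

## VI. Conclusion

We have determined how transmit power governs the cost of learning to communicate over arbitrarily correlated additive noise. The exponent of the codebook size is $\Theta(1/K)$, even against predictive receivers with long memory. Constant-modulus fading admits no such gain. Three questions remain open: the exact constant in the general exponent, a full-rate version of Theorem 2 for all convex decoders, and an efficient algorithm.

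## Appendix

### A. Proof of Theorem 1

We begin with six lemmas. The first five are also used for Theorem 2.

**Lemma 1.** *Let $\mathcal A$ be finite, let $\Pi$ be a nonempty closed convex set of distributions on $\mathcal A$, and let $L_t\in[0,1]^{\mathcal A}$. For every $p\in\Pi$ and every window $I$, steps 1 and 4 of Algorithm 1 give*
$$\sum_{t\in I}\langle\pi_t,L_t\rangle\le(1+\varepsilon)\sum_{t\in I}\langle p,L_t\rangle+\frac2\varepsilon\log(eT|\mathcal A|).$$

*Proof.* Convexity of the exponential gives
$$\mathrm{KL}(p\|\pi_t)-\mathrm{KL}(p\|\hat\pi_{t+1})\ge(1-e^{-\varepsilon})\langle\pi_t,L_t\rangle-\varepsilon\langle p,L_t\rangle .$$
The Pythagorean inequality gives $\mathrm{KL}(p\|\pi_t)\le\mathrm{KL}(p\|\tilde\pi_t)$. The last quantity is at most $\log(T|\mathcal A|)$. For $t\ge2$, it is also at most $\mathrm{KL}(p\|\hat\pi_t)+1/(T-1)$. Sum over $I$ and use $1-e^{-\varepsilon}\ge\varepsilon/(1+\varepsilon)$. ∎

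For a measure $\nu$ on $\mathcal S$, define the optimal error
$$P^*(\nu)=\min_\theta\sum_z\nu(z)\,\mathrm{err}(\theta,z).$$

**Lemma 2.** *Let $\mathcal P$ be a closed convex set of distributions on $\mathcal A$. Suppose that for every distribution $\mu$ on $\mathcal S$, some $\pi\in\mathcal P$ satisfies $P^*(\mu)\le\alpha\mathbb E_\mu g_\pi+\varepsilon$. Then $\mathcal P\cap\Pi\ne\emptyset$.*

*Proof.* Apply the minimax theorem to the bilinear payoff $\mathbb E_{z\sim\mu}[\mathbb E\,\mathrm{err}(\Theta,z)-\alpha g_\pi(z)]$. One player chooses $\mu$. The other chooses $\pi\in\mathcal P$ and the law of $\Theta$. ∎

Fix a reference scheme. Codeword $j$ is *clear* at $z\in\mathcal S$ if it is safe at some $s$ with $\lfloor s\rfloor=z$.

**Lemma 3.** *For each ordered pair $j\ne j'$ there are a test $H_{jj'}$ and a vector $w_{jj'}=-w_{j'j}$ with the following properties. Codeword $j$ is not clear at any point of $H_{jj'}$. Moreover, whenever $z\notin H_{jj'}$, $\bar z\notin H_{j'j}$ and $\|\xi\|\le\delta/2$,*
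$$\langle w_{jj'},z-\bar z+\xi\rangle<\langle w_{jj'},x_{j'}-x_j\rangle.\tag{3}$$

*Proof.* If $R_j$ is empty, put $H_{jj'}=\mathcal S$, and put $H_{j'j}=\emptyset$ unless $R_{j'}$ is also empty. Then (3) is vacuous.

Otherwise, choose a unit vector $v$ and a number $b$ such that $\langle v,\cdot\rangle\le b$ on $R_j$ and $\langle v,\cdot\rangle\ge b$ on $R_{j'}$. Choose $w=w_{jj'}\in\mathcal W$ within $\delta/(24B)$ of $v$. If $j$ is clear at $z$, then
$$\langle w,x_j+z\rangle\le b-\delta+\delta/8+\delta/8=b-3\delta/4 .$$
The two error terms come from rounding and from $\|x_j+z\|\le3B$.

Since thresholds have spacing $\delta/4$, some test $H_{jj'}$ contains no point at which $j$ is clear, and has $\langle w,x_j+z\rangle\le b-\delta/2$ on its complement. Symmetrically, we obtain $H_{j'j}$ with $\langle w,x_{j'}+\bar z\rangle\ge b+\delta/2$ on its complement. Subtracting gives (3). ∎

If $H_{jj'}\cup H_{j'j}\ne\mathcal S$, taking $z=\bar z$ and $\xi=0$ shows that the right side of (3) is positive. In that case define
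$$f_{jj'}=\frac{\langle w_{jj'},\cdot\rangle}{\langle w_{jj'},x_{j'}-x_j\rangle}.$$
Then $f_{j'j}=-f_{jj'}$ and $f_{jj'}(x_{j'}-x_j)=1$, and (3) reads $f_{jj'}(z-\bar z+\xi)<1$.

We will use two simple consequences.

**Direct coding.** Round each $x_j$ toward zero to a grid point $u_j$. By (3), $u_j+z\ne u_{j'}+\bar z$ whenever $z\notin H_{jj'}$ and $\bar z\notin H_{j'j}$. Hence some grid decoder recovers each message $j$ for all noise outside $\bigcup_{j'}H_{jj'}$.

**Greedy removal.** Given a distribution $\mu$ and a collection of tests, there is a union $A$ of at most $N$ of them such that $\mu(H\setminus A)\le1/N$ for every test $H$ in the collection. Indeed, keep adding a test that violates this condition. Each addition increases $\mu(A)$ by more than $1/N$.

The next lemma converts a failure to communicate in one channel use into a collision over $n$ uses.

**Lemma 4 (collision).** *Let $\nu$ be a measure on $\mathcal S$ of mass at most one, with $P^*(\nu)\ge\epsilon>0$. Let $w_1,\dots,w_{n'}\in\mathbb R^n$ be orthonormal, and let $n\varrho^2\le K$. Let $\mathcal X$ be a finite set of tuples $\mathbf x=(x^1,\dots,x^{n'})$ of vectors in $\mathbb R^d$ of norm at most $\varrho$, with*
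$$|\mathcal X|>2(4M'/\epsilon)^n .$$
*For each $\mathbf x\in\mathcal X$, let $\mathcal T_{\mathbf x}\subseteq\mathcal S^n$ have probability at least $1/2$ under every product of distributions that are pointwise at most $\nu/\epsilon$.*

*Then there are distinct $\mathbf x,\bar{\mathbf x}\in\mathcal X$, noise tuples $\mathbf z\in\mathcal T_{\mathbf x}$ and $\bar{\mathbf z}\in\mathcal T_{\bar{\mathbf x}}$, positive integers $b_i$ with $\sum_ib_i\le2n$, and vectors $\xi_i$ with $\|\xi_i\|\le\delta/4$, such that*
$$\sqrt n\sum_lw_l(i)(\bar x^l-x^l)=b_i(z_i-\bar z_i+\xi_i),\qquad i\in[n].\tag{4}$$

*Proof.* Let $P$ be a distribution on $\mathcal U$, and put $Q_P(y)=\sum_uP(u)\nu(y-u)$. Draw $M'$ codewords independently from $P$. Decode $y$ to the unique message whose codeword $u$ satisfies $\nu(y-u)>M'Q_P(y)$, if there is one. Adding the missed-detection and false-detection terms, as in [15], gives
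$$\epsilon\le P^*(\nu)\le\sum_uP(u)\sum_z\min\{\nu(z),M'Q_P(u+z)\}.$$
With $Q_P$ replaced by a free measure $Q$ of mass at most one, this expression is linear in $P$ and concave in $Q$. By the minimax theorem, a single $Q$ makes the inner sum at least $\epsilon$ for every $u$. Normalizing its summands gives distributions $\nu_u$ with
$$\nu_u(z)\le\nu(z)/\epsilon,\qquad \nu_u(z)\le M'Q(u+z)/\epsilon.\tag{5}$$

For $\mathbf x\in\mathcal X$, put $v_i=\sqrt n\sum_lw_l(i)x^l$. Orthonormality gives $\sum_i\|v_i\|^2\le n^2\varrho^2$. Hence the integers $b_i=1+\lfloor\|v_i\|/(\varrho\sqrt n)\rfloor$ satisfy $\sum_ib_i\le2n$. There are $\binom{2n}{n}\le4^n$ positive integer vectors with this property. Round $v_i/b_i$ toward zero to $u_i\in\mathcal U$, and define
$$O_{\mathbf x}=\{(b_1,\dots,b_n,u_1+z_1,\dots,u_n+z_n):\mathbf z\in\mathcal T_{\mathbf x}\}.$$

Let $\bar Q$ be the product of counting measure on these integer vectors with $Q^{\otimes n}$. Its mass is at most $4^n$. By (5),
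$$\tfrac12\le(\nu_{u_1}\otimes\cdots\otimes\nu_{u_n})(\mathcal T_{\mathbf x})\le(M'/\epsilon)^n\,\bar Q(O_{\mathbf x}).$$
Thus $\sum_{\mathbf x}\bar Q(O_{\mathbf x})>4^n$, and two of the sets intersect. For that pair, the $b_i$ agree and $\bar u_i-u_i=z_i-\bar z_i$. Each rounding error has norm at most $\delta/8$, which gives (4). ∎

We use the following theorem of Kashin, Garnaev and Gluskin [12], [13]. There is a universal $C_0\ge1$ such that, for all integers $1\le h<n$, some subspace of $\mathbb R^n$ of codimension at most $h$ satisfies $\|y\|\le C_0\sqrt{\log(en/h)/h}\,\|y\|_1$. In particular, on this subspace,
$$\sqrt n\,\|y\|\le C_0(n/h)\|y\|_1.\tag{6}$$

**Lemma 5.** *Let $y\in\mathbb R^n$ satisfy $\sum_iy_i=0$ and $\sqrt n\|y\|\le\kappa\|y\|_1$. Let $b_i\ge0$ with $\sum_ib_i\le2n$. If $y_i\le b_i$ for all but at most $n/(16\kappa^2)$ indices, then $\|y\|\le8\kappa\sqrt n$.*

*Proof.* Apply the Cauchy–Schwarz inequality on the exceptional indices:
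$$\tfrac12\|y\|_1=\sum_i\max\{y_i,0\}\le2n+\frac{\sqrt n}{4\kappa}\|y\|\le2n+\tfrac14\|y\|_1 .$$
Hence $\|y\|_1\le8n$, and the claim follows. ∎

Restricting the signatures $w_l$ to a subspace costs rate. The next lemma recovers this loss. It provides one code larger than the reference code, and a hierarchy of coarser codes that are separated by rapidly shrinking families of functionals.

**Lemma 6.** *Let $\mathcal C$ be a set of $M\ge2$ points in the unit ball of $\mathbb R^d$. Let $\mathcal F$ be a family of at most $M^2$ linear functionals such that $\mathcal C$ is 1-separated in the seminorm $\|v\|_{\mathcal F}=\max_{f\in\mathcal F}|f(v)|$.*

*There is $k\in[\log2,\log M]$ such that, for $R=\lceil\log_2(\log M/k)\rceil$, there are codes $\mathcal C_0,\dots,\mathcal C_R$ in the ball of radius $\Lambda=5\cdot10^{31}$ and subfamilies $\mathcal F_r\subseteq\mathcal F$ with the following properties.*

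1. *For distinct $x,\bar x\in\mathcal C_r$, some $f\in\mathcal F_r$ has $|f(\bar x-x)|\ge2^r$.*
2. *$|\mathcal C_0|\ge Me^{28k}$, and $|\mathcal C_r|\ge Me^{-(4r+3)k}$ for $r\ge1$.*
3. *$|\mathcal F_r|\le2\cdot8^r\exp((3r+2)8^{-r}k)$.*

*Proof.* Separation in this proof refers to $\|\cdot\|_{\mathcal F}$. Let $m$ be the largest size of a $1/2$-separated set whose Euclidean diameter and $\mathcal F$-diameter are both at most 2. It is finite, and a rescaled pair of codewords shows that $m\ge2$. Put $k=\log\min\{m,M\}$. Levels $r\ge1$ occur only when $k=\log m$.

*A covering bound.* For each integer $a\ge1$, a $1/2$-separated set of Euclidean diameter at most 2 and $\mathcal F$-diameter at most $2^a$ has at most $m^a$ points. For $a=1$ this is the definition. For $a\ge2$, take a maximal $2^{a-2}$-separated subset. Scaling by $2^{1-a}$ shows that it has at most $m$ points. The clusters around these points have $\mathcal F$-diameter at most $2^{a-1}$, so induction applies.

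*Coarse codes.* Let $\mathcal D_r$ be a maximal $2^{4r+2}$-separated subset of $\mathcal C$. By the covering bound, $|\mathcal D_r|\ge\max\{1,Mm^{-(4r+3)}\}\ge Me^{-(4r+3)k}$.

*Few functionals.* Put $s=8^r$ and $\tau=4s$. Starting from an empty list, repeat the following step. Find a difference $v$ of distinct points of $\mathcal D_r$ such that $|f(v)|<\|v\|_{\mathcal F}/\tau$ for every $f$ already listed. Record $v_i=v/\|v\|_{\mathcal F}$, and append $f_i\in\mathcal F$ with $|f_i(v_i)|=1$.

The $f_i$ are distinct, so this stops after $L\le M^2$ steps. At that point, every difference of distinct points has $|f_i(v)|\ge2^{4r+2}/\tau=2^r$ for some $i$. Moreover,
$$\|v_i\|\le2/\tau,\qquad \|v_i\|_{\mathcal F}=1,\qquad |f_i(v_{i'})|<1/\tau\quad(i<i').$$

Form $s$ disjoint groups of $\lfloor L/s\rfloor$ indices, and consider all sums containing one $v_i$ from each group. For two different selections, let $i$ be the least index in their symmetric difference. The values of $f_i$ on the two sums differ by at least $1-2s/\tau=1/2$. The set of sums has Euclidean diameter at most 1 and $\mathcal F$-diameter at most $2s=2^{3r+1}$. Hence
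$$\lfloor L/s\rfloor^s\le m^{3r+1}.$$
For $r\ge1$, take $\mathcal C_r=\mathcal D_r$, and let $\mathcal F_r$ be the list. Then $L\le2s\,m^{(3r+1)/s}$, and all three properties hold. For $r=0$, the list has size $L\le\min\{m,M^2\}\le e^{2k}$.

*The enlarged code.* Take a $1/2$-separated set $\mathcal E$ of $e^k$ points with both diameters at most 2, translated to contain 0. Form $\mathcal F_0$ by adding to the level-0 list one separating functional for each pair in $\mathcal E$. Then $|\mathcal F_0|\le2e^{2k}$. Define
$$\mathcal C_0=\Big\{4\Big(10^{31}x+\sum_{p=0}^{30}10^pe_p\Big):x\in\mathcal D_0,\ e_p\in\mathcal E\Big\}.$$
For two different choices, let $p\le31$ be the highest position at which they differ. Some $f\in\mathcal F_0$ takes absolute value at least $4\cdot10^p(1/2-2/9)\ge1$ on the difference of the resulting words. So these words are distinct, and $|\mathcal C_0|\ge Me^{-3k}e^{31k}$. Their norms are at most $\Lambda$. ∎

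We now prove Theorem 1. Let $\mathcal P$ be the set of $\pi$ such that $g_\pi(z)=0$ whenever all codewords are clear at $z$.

Suppose that some $p$ lies in $\mathcal P\cap\Pi$. On rounds with $\|S_t\|\le B$, we have $\langle p,L_t\rangle\le o_t$, and (2) gives $\mathbb P_t\le\langle\pi_t,L_t\rangle+\varepsilon$. On the other rounds, $\mathbb P_t\le1=o_t$. Lemma 1 and (1) then give the theorem.

By Lemma 2, it therefore suffices to find, for every distribution $\mu$, a union $A$ of at most $N$ tests $H_{jj'}$ such that
$$P^*(\mu)\le\mu(A)+\varepsilon.\tag{7}$$
If there is no point at which all codewords are clear, then $\mathcal P$ contains $\Pi$ and there is nothing to prove. We may thus assume that every $f_{jj'}$ is defined. For $f=f_{jj'}$, put $H(f)=H_{jj'}\cup H_{j'j}$. By (3),
$$|f(z-\bar z+\xi)|<1\qquad\text{if }z,\bar z\notin H(f)\text{ and }\|\xi\|\le\delta/2.\tag{8}$$

**Step 1: parameters and easy cases.** Put
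$$\kappa=8C_0,\qquad \varrho=9\kappa\Lambda,\qquad C_1=80\kappa^2.$$
If $K<8\varrho^2$, a large enough $C$ gives $N\ge M^2$, and direct coding proves (7). Otherwise, let $n\ge8$ be the largest power of two with $n\varrho^2\le K$. For large enough $C$,
$$N\ge8n^4M^{C_1/n}/\varepsilon.\tag{9}$$

Apply Lemma 6 to the reference codebook and the functionals $f_{jj'}$. If $4e^{2k}\le N$, take $A=\bigcup_{f\in\mathcal F_0}H(f)$. Round $M$ words of $\mathcal C_0$ toward zero. By property 1 and (8), their outputs are distinct for noise outside $A$, so (7) holds.

We may therefore assume $4e^{2k}>N$. By (9), $2k\ge\log(8/\varepsilon)+C_1(\log M)/n$. Consequently,
$$\log(8/\varepsilon)\le2k,\qquad 2^R\le2\log M/k\le n/8.\tag{10}$$

Choose $A$ by greedy removal from all the tests $H_{jj'}$, and let $\nu$ be the restriction of $\mu$ to $\mathcal S\setminus A$. Then $\nu(H(f))\le2/N$ for every $f$. Since $P^*(\mu)\le\mu(A)+P^*(\nu)$, it remains to rule out $P^*(\nu)\ge\varepsilon$. Assume this inequality.

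**Step 2: the users.** For $0\le r\le R$, use (6) to choose a subspace $E_r$ of codimension at most $n2^{-r-3}$ on which $\sqrt n\|y\|\le\kappa2^r\|y\|_1$. Put
$$V_r=\Big\{y:\sum_iy_i=0\Big\}\cap E_r\cap\dots\cap E_R .$$
Then $V_0\subseteq\dots\subseteq V_R$. By (10), $V_r$ has codimension at most $1+n2^{-r-2}\le n2^{-r-1}$.

Choose an orthonormal basis $w_1,\dots,w_{n'}$ of $V_R$ that contains a basis of every $V_r$. The *level* of user $l$ is the least $r$ with $w_l\in V_r$. At least $n/2$ users have level 0, and at most $n2^{-r}$ have level $r\ge1$. Also $n'\ge n(1-2^{-R-1})$.

Give each user of level $r$ the code $9\kappa\mathcal C_r$, and let $\mathcal X$ be the product of these codes. Since $2^{-R}\log M\le k$ and $\sum_{r\ge1}(4r+3)2^{-r}=11$,
$$\log|\mathcal X|\ge n\log M+nk\big(-\tfrac12+14-11\big)>n\log M+n\log(8/\varepsilon).$$
Thus $|\mathcal X|>2(4M/\varepsilon)^n$.

**Step 3: typical noise.** Put $\beta_r=1/(16\kappa^24^r)$. Let $\mathcal T$ be the set of $\mathbf z\in\mathcal S^n$ such that, for every $r$ and every $f\in\mathcal F_r$, at most $\beta_rn/2$ coordinates lie in $H(f)$.

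Under a product of distributions bounded by $\nu/\varepsilon$, each coordinate lies in $H(f)$ with probability at most $2/(N\varepsilon)$. With $h_r=\lfloor\beta_rn/2\rfloor+1$, the condition for a fixed $f$ fails with probability at most
$$\Big(\frac{2n}{N\varepsilon}\Big)^{h_r}\le\frac{M^{-C_1\beta_r/2}}{4n^3},$$
by (9). We have $k\le\log M$ and $(3r+2)8^{-r}\le\frac52 4^{-r}=C_1\beta_r/2$. Property 3 and (10) therefore bound the total failure probability by
$$\sum_{r\le R}\frac{8^r}{2n^3}\le\frac{8^R}{n^3}<\frac12 .$$

**Step 4: the contradiction.** Apply Lemma 4 with $\epsilon=\varepsilon$ and $\mathcal T_{\mathbf x}=\mathcal T$. Let $r$ be the highest level at which the colliding tuples differ, and let $l$ be a user of that level at which they differ. Choose $f\in\mathcal F_r$ with $|f(\bar x^l-x^l)|\ge9\kappa2^r$. Put
$$a_{l'}=f(\bar x^{l'}-x^{l'}),\qquad y=\sqrt n\sum_{l'}a_{l'}w_{l'}.$$
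Users above level $r$ have $a_{l'}=0$, so $y\in V_r$. By (4) and (8), $y_i\le b_i$ unless $z_i$ or $\bar z_i$ lies in $H(f)$. There are at most $\beta_rn$ such indices.

Lemma 5, with $\kappa2^r$ in place of $\kappa$, gives $\|a\|=\|y\|/\sqrt n\le8\kappa2^r$. This contradicts $|a_l|\ge9\kappa2^r$.

This proves (7) and completes the proof of Theorem 1.

### B. Proof of Theorem 2

Put
$$\kappa=8C_0/\eta,\quad \beta=1/(16\kappa^2),\quad \varrho=9\kappa,\quad \alpha=16e/\beta,\quad n=\lfloor K/\varrho^2\rfloor .$$
Take $N=\lceil(2/\varepsilon)^{C'}M^{C'/K}\rceil$, where $C'$ is large in terms of $\eta$.

Let $\mathcal P$ be the set of $\pi$ such that $g_\pi(z)$ is at most the fraction of codewords that are not clear at $z$. As before, Lemma 1 and (1) give the theorem once we verify the hypothesis of Lemma 2.

If $N\ge M^2$, let $\pi$ be the law of $\bigcup_{j'}H_{jj'}$ for a uniform index $j$. Direct coding with a uniformly chosen set of $M'$ codewords gives $P^*(\mu)\le\mathbb E_\mu g_\pi$. By the choice of $C'$, we may therefore assume that $M^{\eta/2}>32/\varepsilon$, and that $n$ is large enough to satisfy
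$$n\ge8/\eta,\qquad 2n\,2^{-\beta n/4}\le1/2 .$$
The choice of $C'$ also gives $N\ge8eM^{4/(\beta n)}/(\beta\varepsilon)$.

Fix $\mu$. For each $j$, obtain $A_j$ by greedy removal from $\{H_{jj'}\}_{j'\ne j}$. Let $\pi$ be the law of $A_j$ for a uniform index $j$. Then $\pi\in\mathcal P$. Put $p=\mathbb E_\mu g_\pi$, and suppose that
$$\epsilon:=P^*(\mu)>\alpha p+\varepsilon .$$

The set $\mathcal G=\{j:\mu(A_j)\le2p\}$ has at least $M/2$ elements. For $j\in\mathcal G$, we have $\mu(H_{jj'})\le2/\alpha+1/N<1/2$. Hence $f_{jj'}$ is defined for distinct $j,j'\in\mathcal G$, and the corresponding codewords are distinct.

Apply (6) with $h=\lfloor\eta n/4\rfloor$, and intersect the resulting subspace with $\{\sum_iy_i=0\}$. This gives a subspace of dimension $n'\ge(1-\eta/2)n$ on which $\sqrt n\|y\|\le\kappa\|y\|_1$. Let $w_1,\dots,w_{n'}$ be an orthonormal basis of it. Put $\mathcal X=\{\varrho x_j:j\in\mathcal G\}^{n'}$. Since $M'\le2M^{1-\eta}$,
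$$|\mathcal X|\ge(M^{1-\eta/2}/2)^n>(16M^{1-\eta}/\varepsilon)^n\ge2(4M'/\epsilon)^n .$$

For a tuple $\mathbf x$ with indices $j_1,\dots,j_{n'}$, let $\mathcal T_{\mathbf x}$ require that each test $H_{j_lj'}$ contain at most $\beta n/2$ coordinates. Consider a product of distributions bounded by $\mu/\epsilon$. A coordinate lies in $A_{j_l}$ with probability at most $2/\alpha$. It lies in $H_{j_lj'}\setminus A_{j_l}$ with probability at most $1/(N\varepsilon)$.

Among $n$ independent events of probability at most $\rho$, at least $b\ge en\rho$ occur with probability at most $(en\rho/b)^b$. Taking $b=\beta n/4$, the failure probability of $\mathcal T_{\mathbf x}$ is at most
$$n\Big(\frac{8e}{\alpha\beta}\Big)^{\beta n/4}+nM\Big(\frac{4e}{\beta N\varepsilon}\Big)^{\beta n/4}\le2n\,2^{-\beta n/4}\le\frac12 .$$

Lemma 4 now gives a collision. Choose a user $l$ whose indices $j_l$ and $\bar j_l$ differ, and let $f=f_{j_l\bar j_l}$. Define $a$ and $y$ as in Step 4. By (3) and (4), $y_i\le b_i$ unless $z_i\in H_{j_l\bar j_l}$ or $\bar z_i\in H_{\bar j_lj_l}$. There are at most $\beta n$ such indices. Lemma 5 gives $\|a\|\le8\kappa$, whereas $a_l=9\kappa$.

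This contradiction completes the proof of Theorem 2.

### C. Proof of Corollary 1

Suppose that $x_j$ is a nearest codeword to $x_j+z$. Then $\langle x_{j'}-x_j,z\rangle\le\|x_{j'}-x_j\|^2/2$ for every $j'$. For $\lambda>1$, the point $\lambda x_j+z$ therefore lies at depth at least $(\lambda-1)\Delta/2$ inside its Voronoi cell in the codebook scaled by $\lambda$.

Take $\lambda=1+6/\Delta$, and consider the $M^2$ words $\lambda x_j+2x_{j'}$. Their norms are at most $12/\Delta$. Decode $j$ by nearest neighbor decoding in the first scaled codebook, subtract $\lambda x_j$, and then decode $j'$ in the second. With open Voronoi cells, the decision regions are convex and disjoint.

If both $j$ and $j'$ are correct under $z$ in the original codebook, the first stage has depth at least $3-2=1$ and the second has depth at least $\Delta/2$. The new word is then safe with margin $\Delta/4$. Hence the new scheme has $\ell_t\le2\ell_t^{\rm NN}$.

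Scale all signals by $\Delta/12$. Apply Theorem 2 with $M^2$ reference words, $\eta=1/2$, margin $\Delta^2/48$ and power $K\Delta^2/144$. This completes the proof of Corollary 1.

### D. Proof of Theorem 3

The Gaussian correlation inequality [19] states that the standard Gaussian measure of an intersection of origin-symmetric closed convex sets is at least the product of their measures.

**Lemma 7.** *Let $d\ge2$, $p\le1/2$ and $T_0\le d/(2p)$. Let $\Omega_1,\dots,\Omega_{T_0}\subseteq\mathbb R^d$ be origin-symmetric closed convex sets, each of standard Gaussian measure at least $1-p$. With $c_0=e^{-6}$, there is a $c_0$-separated set of at least $e^d$ unit vectors $x$ such that $(\sqrt d/20)x\in\bigcap_t\Omega_t$.*

*Proof.* The intersection has Gaussian measure at least $(1-p)^{T_0}\ge e^{-d}$. The ball of radius $\sqrt d/20$ has measure at most $(\sqrt e/20)^d\le e^{-2d}$. By convexity, the admissible unit vectors have normalized spherical measure at least $e^{-d}-e^{-2d}\ge e^{-2d}$. A cap of Euclidean radius $c_0$ has measure at most $c_0^{d-1}\le e^{-3d}$. Take a maximal $c_0$-separated set of admissible vectors. ∎

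Put $\sigma^2=2K/\log M$. Let $Z_t=\sigma g_t$, where the $g_t$ are independent standard Gaussian vectors conditioned on $\|g_t\|\le4\sqrt d$. For small $c$, we have $M\ge16$, $d\ge2$ and $\|Z_t\|\le\sqrt d$.

*The learner.* Given the past and the learner's random choice, its scheme is fixed and $Z_t$ is fresh. Without the conditioning on $\|g_t\|$, the mutual information is at most $K/(2\sigma^2)=(\log M)/4$. Fano's inequality then gives error probability at least $1/2$. By Markov's inequality, the conditioning changes the noise law by at most $1/16$ in total variation. Hence $\mathbb E\,\mathbb P_t\ge7/16$.

*The reference scheme.* Put $\theta=c_0^2/(640\sigma)$ and $\Omega_t=\{v:|\langle v,g_t\rangle|\le4\theta\sqrt d\}$. The complement of $\Omega_t$ has Gaussian measure at most $e^{-\theta^2/2}$. For a small universal $c$, this is at most $p:=M^{-c/K}\le1/2$.

Lemma 7 gives a codebook with $|\langle x_j,Z_t\rangle|\le80\sigma\theta=c_0^2/8$ for all $j$ and $t$. For $v=x_{j'}-x_j$, the signed distance from $x_j+Z_t$ to the bisector of $x_j$ and $x_{j'}$ is
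$$\frac{\|v\|^2/2-\langle v,Z_t\rangle}{\|v\|}\ge\frac{c_0}{4}.\tag{11}$$
Every codeword is therefore safe with margin $c_0/5$. This completes the proof of Theorem 3.

### E. Proof of Theorem 4

Put
$$c_1=\frac{c_0^2}{8\cdot240^2},\qquad r=\Big\lfloor\frac{c_1^2\log M}{4}\Big\rfloor,\qquad a=\frac{c_1}{r}.$$
For large $M$, we have $4\le r\le d$. Let
$$\mathbf H_t=\mathbf I+a\,\mathbf G_t\mathbf U_t^{\mathsf T},$$
where $\mathbf G_t,\mathbf U_t$ are independent standard Gaussian $d\times r$ matrices, conditioned to have operator norm at most $6\sqrt d$. The conditioning changes their joint law by at most $2e^{-8d}\le1/16$ in total variation.

*The learner.* By scaling the output, we may assume that its codewords have unit norm. Without the conditioning, input $x$ produces $x+a\sqrt\chi\,g$. Here $g$ is standard Gaussian, $\chi$ is chi-squared with $r$ degrees of freedom, and $(g,\chi)$ is an independent pair whose law does not depend on $x$. Revealing $\chi$ bounds the mutual information by
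$$\mathbb E\frac1{2a^2\chi}=\frac{r^2}{2c_1^2(r-2)}\le\frac r{c_1^2}\le\frac{\log M}{4}.$$
As before, $\mathbb E\,\mathbb P_t\ge7/16$.

*The reference scheme.* Let $\Omega_t$ be the set of $v$ for which $\|\mathbf G_t^{\mathsf T}v\|$ and $\|\mathbf U_t^{\mathsf T}v\|$ are both at most $12\sqrt{dr}$. Each of these functions of $v$ is $6\sqrt d$-Lipschitz and has Gaussian mean at most $6\sqrt{dr}$. By Gaussian concentration, the complement of $\Omega_t$ has measure at most $2e^{-r/2}$.

Lemma 7 applies when $T_0\le de^{r/2}/4$, which holds for small $c$ and large $M$. Its codewords satisfy
$$|\langle x_{j'},(\mathbf H_t-\mathbf I)x_j\rangle|\le240^2ar=c_0^2/8$$
for all $j,j',t$. Inequality (11) therefore holds with $(\mathbf H_t-\mathbf I)x_j$ in place of $Z_t$. This completes the proof of Theorem 4.

### F. Proof of Theorem 5

*(a)* Put $m=\lceil M^{1/K}\rceil$. An orthonormal frame of $Km$ vectors, divided into $K$ sections of size $m$, defines a scheme as follows. Each message selects one vector from each section and sends their sum. The receiver selects the largest correlation in each section. This supports $m^K\ge M$ messages at power $K$.

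Take a net of such frames with accuracy $\delta/(2B)$ in every vector. It can be chosen with logarithmic size $\mathcal O(Kmd\log(2B/\delta))$. Apply Lemma 1 to this net, with $\Pi$ the full simplex and $L_t$ the symbol error rate of each scheme under $Z_t$.

Select $Km$ distinct reference codewords in uniformly random order, and let $p$ be the law of an approximating frame in the net. If $j$ is safe at $z$, then $1+\langle x_j-x_{j'},z\rangle\ge\sqrt2\,\delta$ for every $j'\ne j$. Passing to the net changes this quantity by at most $\delta$. A message is thus decoded correctly whenever its $K$ selected reference codewords are safe. Each of them is uniformly distributed, so $\langle p,L_t\rangle\le K\ell_t$. Lemma 1 proves (a).

*(b)* Let $Z_t=\sigma g_t$, with independent standard Gaussian $g_t$ and $\sigma^2=K/((2-\eta)\log M)$. The mutual information in each round is at most $(1-\eta/2)\log M$. Fano's inequality gives $\mathbb E\,\mathbb P_t\ge\eta/2-o(1)$.

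Put $\zeta=\eta/48$ and $\theta^2=2(1-3\eta/4)(\log M)/K$. Since $d\le T_0\le d^{3/2}$, the following hold with probability $1-o(1)$:
$$\max_t\|g_t\|\le(1+\zeta)\sqrt d,\qquad \sup_{\|x\|=1}\sum_{t\le T_0}\langle x,g_t\rangle^2\le9T_0 .$$
Fix such a realization. For large $M$, it has $\|Z_t\|\le\sqrt d$.

Let $G$ be standard Gaussian on any subspace of codimension less than $M$. By Gaussian correlation, $|\langle G,g_t\rangle|\le\theta(1+\zeta)\sqrt d$ holds for all $t$ with probability at least
$$\exp(-2T_0e^{-\theta^2/2})=e^{-o(d)} .$$
On the other hand, $\|G\|\le(1-\zeta)\sqrt d$ has probability $e^{-\Omega_\eta(d)}$. The subspace therefore contains a unit vector $x$ with
$$\max_t|\langle x,Z_t\rangle|\le\sigma\theta\,\frac{1+\zeta}{1-\zeta}\le\Big(1-\frac\eta8\Big)\Big(1+\frac\eta{16}\Big)\le1-\frac\eta{16}.$$
Choose $M$ orthonormal vectors with this property, one after another.

If $|\langle x_j,Z_t\rangle|\le\eta/32$, then $1+\langle x_j-x_{j'},Z_t\rangle\ge\eta/32$ for all $j'\ne j$. In that case $j$ is safe with margin $\eta/64$. By the second-moment bound above, the condition fails for each $j$ in at most a fraction $9\sigma^2(32/\eta)^2=o(1)$ of the rounds. This completes the proof of Theorem 5.
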